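\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm d}
\title{Exponent Halving under Information Restriction:\\ Arbitrary Polynomial Teachers and Rigid Decision Boundaries}
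\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the cross-entropy cost of restricting a classifier to a linear projection of a Gaussian input, when the teacher logit is a polynomial of any degree in infinitely many variables. For positive-semidefinite quadratic teachers, Shah showed that passing from soft to deterministic labels halves the width exponent. We find the general law behind this effect. For every polynomial threshold label, the conditional entropy given a subspace is comparable, uniformly over subspaces, to the root-mean-square approximation error of the lowest-degree polynomial with the same sign. No independence, margin or density assumption is made. The width exponent is therefore halved whenever the degree of the teacher cannot be lowered. The ratio of the exponents is never below one half, and every larger ratio occurs. For teachers of minimal degree, and for multiclass softmax teachers satisfying an irreducibility condition, we obtain matching bounds at all temperatures. The lower bounds rest on a quantitative rigidity theorem for decision boundaries, which is dimension-free on every Wiener chaos. For binary teachers that cannot be built from finitely many polynomials of lower degree, we also find the exact low-temperature regret, with a relative error bound, of every scale-invariant class of students of at most the same degree.
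\end{abstract}

\section{Introduction}
The price of discarding part of an input depends on how sharply the label responds to it. With soft labels, the excess cross-entropy is proportional to the variance of the discarded signal. Hard labels are lost only near the decision boundary, and one expects their cost to be proportional to the standard deviation. If this is correct, then hardening the labels halves the exponent with which the loss decays as the model widens. We determine when it is correct for polynomial teachers of arbitrary degree.

Let $X=(X_1,X_2,\ldots)$ have independent standard Gaussian coordinates. A \emph{Gaussian polynomial} is an $L^2$ limit of polynomials of bounded degree in these coordinates. Given distinct Gaussian polynomials $F_1,\ldots,F_r$, the teacher draws a label with probabilities
\begin{equation}\label{eq:teacher}
 \pi_i=\Prob(Y=i\mid X)=\frac{e^{\tau F_i}}{\sum_j e^{\tau F_j}},\qquad 0<\tau\le\infty .
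\end{equation}
At $\tau=\infty$ the label is the index of the largest logit. When $r=2$ only $F=F_1-F_2$ matters, and we write the hard label as $\one_{\{F>0\}}$.

For a closed subspace $V\subset\ell^2$, let $X_V=(\sum_jv_jX_j)_{v\in V}$. The least excess cross-entropy of a student who observes $X_V$ is a conditional mutual information. We write
\begin{equation}
 I_\tau(V)=I(Y;X\mid X_V),\qquad \cE_{p,\tau}=\inf_{\dim V\le p}I_\tau(V),
\end{equation}
so that $I_\infty(V)=H(Y\mid X_V)$. A network with $p$ units in its first layer is such a student, whatever its depth and activation functions. The corresponding regression errors are
\begin{equation}
 s_F(V)=\|F-\E[F\mid X_V]\|_{L^2},\qquad s(V)^2=\sum_{i<j}s_{F_i-F_j}(V)^2 .
\end{equation}

Empirical neural scaling laws are usually measured in cross-entropy \cite{kaplan,hoffmann}, while much of the theory of width scaling concerns squared loss \cite{benarous,girardin}. Recent work on softmax models with linear logits shows that the choice of loss and the sharpness of the labels matter \cite{liu,kuhn,chen}. The closest result to ours is due to Shah \cite{shah}. For $F=X^\top\Lambda X-\tr\Lambda$ with $\Lambda\succeq0$, Shah proved matching bounds at all temperatures and found the exact crossover function for rank-constrained quadratic students. For eigenvalues $j^{-\gamma}$, the width exponent falls from $2\gamma-1$ to $\gamma-1/2$ at $\tau=\infty$. This raises the question: \emph{is halving a general law of cross-entropy, or a feature of ellipsoidal decision boundaries?}

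The arguments of \cite{shah} use eigenvalue interlacing, positivity, a bounded density for the retained signal and a residual independent of that signal. None of these is available for a general polynomial. Indeed, halving cannot hold without qualification: $F$ and $F(1+Q^2)$ define the same hard label, although the second can be much harder to approximate.

The theory of polynomial threshold functions supplies estimates of a different kind. Anti-concentration and noise sensitivity bounds \cite{cw,kane10} limit the probability of a sign change from above. Applied to $F-\E[F\mid X_V]$ in degree $k$, the general anti-concentration bound gives only a power of $s_F(V)$ near $1/k$. Gradient-based dimension reduction \cite{zahm} bounds $s_F(V)$, but not the entropy of a discontinuous label. Diakonikolas and Kane \cite{dk} show that low-degree moments robustly determine a threshold function on the cube. We need the threshold function to determine the \emph{polynomial}, and to do so at a linear rate.

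\subsection{Summary of the results}
Let $F$ have degree $k$ and take both signs. Among the Gaussian polynomials with the same sign as $F$ there is one of least degree, denoted by $F^\flat$, and it is unique up to a positive factor. We call $F$ \emph{minimal} if $\deg F^\flat=k$. For $Y=\one_{\{F>0\}}$, Theorem~\ref{thm:hard} states that, with no further hypothesis,
\begin{equation}\label{eq:introhard}
 H(Y\mid X_V)\asymp s_{F^\flat}(V)\asymp s_{\Pi_kY}(V)\qquad\text{uniformly in }V ,
\end{equation}
where $\Pi_k$ is the projection onto Hermite degrees at most $k$. It follows that the hard-label width law is the square root of the eigenvalue tail of one operator, which is determined by the low-degree moments of the label.

Theorem~\ref{thm:uniform} gives the law at all temperatures,
\begin{equation}\label{eq:introuniform}
 I_\tau(V)\asymp\psi_\tau(s(V)),\qquad \psi_\tau(s)=\min\{\tau^2s^2,\ \tau s^2,\ s\},\quad \psi_\infty(s)=s,
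\end{equation}
uniformly in $V$ and $\tau$. The upper bound holds for every teacher \eqref{eq:teacher}. The lower bound holds for every minimal binary teacher, which includes every element of a Wiener chaos. It also holds for softmax teachers in which every class can win and the logit differences have irreducible leading forms. Corollary~\ref{cor:width} determines all possible pairs of soft and hard width exponents.

The lower bounds come from the rigidity theorem of Section~\ref{sec:rigid}. One consequence is that, for $F$ in the $k$th Wiener chaos and $G$ of degree at most $k$, both of unit norm,
\begin{equation}
 \Prob(FG<0)\ge c_k\|F-G\|_{L^2},
\end{equation}
where $c_k>0$ depends only on $k$.

Finally, Theorem~\ref{thm:sharp} treats binary teachers that take both signs and are not polynomials in finitely many Gaussian polynomials of lower degree. Every scale-invariant class of student logits of degree at most $k$ has optimal regret
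\begin{equation}
 \rho_0\,\frac{\tau\delta^2}{1+\sqrt{1+3\tau^2\delta^2/\pi^2}}\,\bigl(1+O(\delta+\tau^{-1})\bigr)
\end{equation}
when $\delta+\tau^{-1}$ is small. Here $\rho_0$ is the density of $F$ at zero, and $\delta$ is the approximation error of the class measured on the decision boundary. The crossover function is the one discovered in \cite{shah}. What is new is its validity in every degree, for dependent residuals and for arbitrary nonconvex classes, together with the error bound.

\subsection{Notation and conventions}
The space of Gaussian polynomials of degree at most $k$ is $\cP_k$, and $\cP_k\ominus\cP_{k-1}$ is the $k$th Wiener chaos. Ordinary polynomials on $\R^n$ of degree at most $k$ form $\cP_k(\R^n)$. The Gaussian $L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. We write $\partial_v$ for the derivative along $v\in\ell^2$, and $\sigma(x)=(1+e^{-x})^{-1}$. Unless stated otherwise, constants may depend on the teacher but not on $V$, $p$, $\tau$ or the student class.

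\subsection{Organisation of the paper}
Section~\ref{sec:prelim} introduces minimal polynomials. Sections~\ref{sec:rigid} and~\ref{sec:cross} bound boundary crossings from below and from above. These bounds yield the uniform laws in Section~\ref{sec:laws} and the sharp law in Section~\ref{sec:sharp}. Section~\ref{sec:disc} discusses the scope of the results.

\section{Gaussian polynomials and minimal degree}\label{sec:prelim}
\subsection{Moments, sections and symbols}
By hypercontractivity \cite{janson}, the $L^a$ norms with $1\le a<\infty$ are equivalent on $\cP_k$, with constants depending only on $a$ and $k$. Also $\|\partial_vG\|\le\sqrt k\,|v|\,\|G\|$ on $\cP_k$. The Carbery--Wright inequality \cite{cw} states that
\begin{equation}\label{eq:cw}
 \Prob(|G|\le\varepsilon\|G\|)\le C_k\varepsilon^{1/k},\qquad 0\ne G\in\cP_k .
\end{equation}
Hence a nonzero Gaussian polynomial is almost surely nonzero, and for some $b_k>0$
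\begin{equation}\label{eq:product}
 \E|GQ|\ge b_k\|G\|\|Q\|,\qquad G,Q\in\cP_k .
\end{equation}

Define the trace-class operator $M_G=\E[\nabla G\otimes\nabla G]$, so that $\langle M_Gv,v\rangle=\|\partial_vG\|^2$. With $P_{V^\perp}$ the orthogonal projection, every $G\in\cP_k$ satisfies
\begin{equation}\label{eq:trace}
 s_G(V)^2\le\tr(M_GP_{V^\perp})\le k\,s_G(V)^2 .
\end{equation}
To see this, expand $G$ in Hermite polynomials in a basis adapted to $V$. Then $s_G(V)^2$ sums the squared coefficients of positive degree in $V^\perp$, and the trace weights each of them by that degree.

As in \cite{shah}, let $X'$ agree with $X$ on $V$ and be an independent copy on $V^\perp$. A prime denotes evaluation at $X'$. Then
\begin{equation}\label{eq:resample}
 \E\,GG'=\|G\|^2-s_G(V)^2,\qquad \|G-G'\|^2=2s_G(V)^2 .
\end{equation}

The \emph{$n$-section} of $G\in\cP_k$ is the random polynomial $g(u)=G(u,X_{n+1},X_{n+2},\ldots)$ on $\R^n$. Its coefficients are Gaussian polynomials. By the Hermite expansion, its homogeneous part of degree $k$ is not random. That part is the restriction to $\R^n$ of a continuous form on $\ell^2$, which we call the \emph{degree-$k$ symbol} of $G$. It vanishes exactly when $G\in\cP_{k-1}$. Taking symbols commutes with products and directional derivatives. When $k=\deg G$ we speak simply of the symbol.

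A symbol is \emph{irreducible} if its restriction to some $\R^n$ is irreducible over $\R$. All sections are then irreducible for this and every larger $n$. We shall also use that, by reverse martingale convergence and the zero--one law,
\begin{equation}\label{eq:tail}
 \Prob(A\mid X_{n+1},X_{n+2},\ldots)\to\Prob(A)\quad\text{a.s.\ for every event }A .
\end{equation}

\subsection{Minimal polynomials}
\begin{definition}
A polynomial $F$ of degree $k\ge1$, Gaussian or ordinary, is \emph{minimal} if no nonzero polynomial $Q$ of smaller degree satisfies $FQ\ge0$ almost everywhere. A zero of an ordinary polynomial $f$ is \emph{regular} if $\nabla f\neq0$ there. We call $f$ \emph{rigid} in an open set $O\subset\R^n$ if every polynomial of degree at most $\deg f$ that vanishes at all regular zeros of $f$ in $O$ belongs to $\R f$.
\end{definition}

If $F$ takes both signs, a polynomial $F^\flat$ of least degree with the same sign is minimal. We need two facts of real algebraic geometry \cite{bcr}. The common zeros of two coprime polynomials on $\R^n$ form a set of dimension at most $n-2$. An algebraic set of dimension at most $n-2$ does not disconnect $\R^n$.

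\begin{lemma}[Algebraic rigidity]\label{lem:alg}
An irreducible polynomial on $\R^n$ is rigid in every open set containing one of its regular zeros, and it has a regular zero if it takes both signs. A minimal polynomial on $\R^n$ is rigid in $\R^n$.
\end{lemma}
\begin{proof}
Let $f$ be irreducible. Near a regular zero its zero set has dimension $n-1$, so a polynomial vanishing on that piece is divisible by $f$. The nonregular zeros have dimension at most $n-2$, because $f$ is coprime to each of its nonzero partial derivatives. If $f$ takes both signs, its zero set disconnects $\R^n$ and must therefore contain a regular zero.

Now let $f$ be minimal. If a nonconstant factor $g$ of $f$ did not change sign, then $Q=\pm f/g$ would contradict minimality. Thus $f$ is a product of pairwise coprime irreducible factors, each taking both signs. Each factor has a regular zero at which the others do not vanish, and all nearby zeros are regular zeros of $f$. A polynomial vanishing at the regular zeros of $f$ is therefore divisible by each factor, and hence by $f$.
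\end{proof}

\begin{proposition}[Criteria for minimality]\label{prop:minimal}
A Gaussian polynomial $F$ of degree $k\ge1$ is minimal if it lies in the $k$th chaos, or if it takes both signs and has an irreducible symbol.
\end{proposition}
\begin{proof}
Suppose that $FQ\ge0$ with $Q\in\cP_{k-1}$. In the first case $\E\,FQ=0$, so $Q=0$. In the second case, \eqref{eq:tail} shows that for large $n$ the section of $F$ is irreducible and takes both signs with positive probability. The section of $Q$ vanishes at its regular zeros, so it is then zero by Lemma~\ref{lem:alg}. Thus $Q$ vanishes with positive probability, and $Q=0$.
\end{proof}

\section{Rigidity of decision boundaries}\label{sec:rigid}
We show that a perturbation orthogonal to a minimal polynomial cannot be small near its zero set. The unit sphere of $\cP_k$ is not compact, so the problem must first be reduced to finitely many dimensions.

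\subsection{From sections to the whole space}
\begin{lemma}[Local layer estimate]\label{lem:local}
Let $(\Omega,\nu)$ be $\R^n$ with Gaussian measure or the unit sphere with uniform measure. Let $\mathcal K$ be a compact set of tuples $(f,h,g_1,\ldots,g_l)$ of polynomial functions of bounded degree on $\Omega$, with $l\ge0$. Suppose that for each tuple there is a point at which $f=0$, $\nabla_\Omega f\ne0$, $h\ne0$ and all $g_j>0$. Then there is $c>0$ such that, on $\mathcal K$,
\[
 \nu\bigl(|f|\le t,\ fh<0,\ |h|\ge c,\ \text{all }g_j>0\bigr)\ge ct,\qquad 0<t\le1 .
\]
\end{lemma}
\begin{proof}
Choose local coordinates and a closed box around the given point on which $|h|$, the $g_j$ and $\partial_1f$ are positive. After narrowing the box, $f$ is negative on one of the two faces orthogonal to the first axis and positive on the other. These properties persist, with uniform bounds, for nearby tuples. On each segment joining the two faces parallel to the first axis, $f$ crosses zero with bounded slope. Each of the sets $\{0<f\le t\}$ and $\{-t\le f<0\}$ therefore contains a subsegment of length at least $ct$, and $fh<0$ on one of them. Integrate over the segments and take a finite cover of $\mathcal K$.
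\end{proof}

\begin{proposition}[Transfer from sections]\label{prop:transfer}
Let $F$ have degree $k\ge1$ and unit norm, and let $G_1,\ldots,G_l$ be Gaussian polynomials. Suppose that for some $n$, with positive probability, the section $f$ has degree $k$ and is rigid in $\{g_1>0,\ldots,g_l>0\}$. Then there is $c_0\in(0,1]$ such that
\begin{equation}\label{eq:rigid}
 \Prob\bigl(|F|\le t,\ FR<0,\ |R|\ge c_0,\ \text{all }G_j>0\bigr)\ge c_0t,\qquad 0<t\le1,
\end{equation}
for every $R\in\cP_k$ with $\|R\|=1$ and $\E\,FR=0$. Here $R$ may also depend on further independent Gaussian variables.
\end{proposition}
\begin{proof}
The tuples $(f,g_1,\ldots,g_l)$ satisfying the hypothesis form a semialgebraic set. It contains a compact set $\mathcal K_0$ of probability $\eta>0$. Let $\ell$ be the linear functional that extracts the coefficient of a monomial of degree $k$ occurring in $f$. Since this coefficient is not random, we may normalise $\ell(f)=1$.

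Let $h$ be the section of $R$, with any further variables held fixed. The number $\beta=\ell(h)$ is not random either. Put $\tilde h=h-\beta f$. For every $\lambda\in\R$ we have $|\lambda|=|\ell(\tilde h-\lambda f)|\le C\|\tilde h-\lambda f\|$. Hence on $\mathcal K_0$
\[
 \|\tilde h\|\le C\dist(h,\R f).
\]
Now $\|\tilde h\|^2$ is a Gaussian polynomial of degree at most $2k$ with mean $\|R-\beta F\|^2\ge1$, while $\|h\|^2$ has mean one. By \eqref{eq:cw} and Markov's inequality, with probability at least $\eta/2$ the tuple lies in $\mathcal K_0$, $\dist(h,\R f)\ge c$ and $\|h\|\le C$. These conditions define a compact set independent of $R$. By rigidity, Lemma~\ref{lem:local} applies to it. Averaging over the sections gives \eqref{eq:rigid}.
\end{proof}

\subsection{Minimal polynomials and the dimension-free bound}
\begin{theorem}[Boundary rigidity]\label{thm:rigid}
Every minimal Gaussian polynomial $F$ of degree $k$ and unit norm satisfies the conclusion of Proposition~\ref{prop:transfer} with $l=0$. If $F$ lies in the $k$th chaos, then $c_0$ can be chosen to depend only on $k$.
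\end{theorem}
\begin{proof}
\emph{General minimal polynomials.} By Lemma~\ref{lem:alg} and Proposition~\ref{prop:transfer}, it suffices to find $n$ for which the section is minimal of degree $k$ with positive probability. Suppose that there is none. For every $n$ and almost every section $f$, there is then a unit vector $g\in\cP_{k-1}(\R^n)$ with $fg\ge0$. The set of such pairs is closed with compact fibres, so $g$ can be selected measurably.

The selected polynomials are the sections of a random variable $Q_n$ with $\|Q_n\|=1$ and $\sgn(F)Q_n\ge0$. Hypercontractivity on each section gives $\E[\sgn(F)Q_n]=\E|Q_n|\ge c$, with $c>0$ independent of $n$. A weak subsequential limit $Q$ is therefore nonzero and satisfies $FQ\ge0$. Each Hermite basis polynomial of degree at least $k$ is orthogonal to $Q_n$ for all large $n$. Hence $Q\in\cP_{k-1}$, which contradicts minimality.

\emph{The $k$th chaos.} We replace coordinate sections by random spherical sections, a device used for dimension reduction in \cite{gkr}. All constants in the rest of the proof depend only on $k$. Let $X^{(1)},\ldots,X^{(n)}$ be independent copies of the Gaussian input, including any further variables. For $u\in S^{n-1}$ the input $X_u=\sum_iu_iX^{(i)}$ is standard Gaussian. By the addition formula for Hermite polynomials,
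\[
 f(u):=F(X_u)=\sum_{|\alpha|=k}(k!/\alpha!)^{1/2}\xi_\alpha u^\alpha ,
\]
where the $\xi_\alpha$ are orthonormal Gaussian polynomials of degree $k$. Regard $f$ as a homogeneous polynomial on $\R^n$. The top Hermite component of $u^\alpha$ has squared norm $\alpha!$, and $\E f(u)^2=|u|^{2k}$. Thus, with Gaussian norms in $u$,
\[
 \E\|f\|^2=\prod_{j=0}^{k-1}(n+2j),\qquad \E\|f-\Pi_{k-1}f\|^2=\prod_{j=0}^{k-1}(n+j).
\]
The ratio of these products tends to one. By \eqref{eq:cw} applied to $\|f\|^2$ and by Markov's inequality, we can fix $n=n(k)\ge3$ so that, with probability at least $3/4$,
\begin{equation}\label{eq:good}
 c\le\|f\|\le C,\qquad \|\Pi_{k-1}f\|\le b_k\|f\|/2 .
\end{equation}
Every such $f$ is minimal. Indeed, if $fg\ge0$ for a unit vector $g\in\cP_{k-1}(\R^n)$, then \eqref{eq:product} would give $b_k\|f\|\le\langle f,g\rangle\le\|\Pi_{k-1}f\|$.

Let $h(u)=R(X_u)$. On the sphere, $h$ is the sum of a form of degree $k$ and a form of degree $k-1$. The regular zeros of $f$ form a symmetric cone, and by Euler's identity $\nabla f$ is tangent to the sphere at those of unit length. If $h$ vanishes at all of these, then by parity both forms vanish on the cone. Lemma~\ref{lem:alg} then gives $h\in\R f$ on the sphere.

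It remains to keep $h$ away from $\R f$. With norms taken in $L^2(S^{n-1},\nu)$, put
\[
 \Delta=\|f\|^2\dist(h,\R f)^2=\frac12\iint\bigl(f(u)h(v)-f(v)h(u)\bigr)^2\dd\nu(u)\dd\nu(v).
\]
The expectation of the integrand is $\omega(\langle u,v\rangle)$, where $\omega$ is nonnegative on $[-1,1]$. Expanding $F^2$, $R^2$ and $FR$ in chaoses shows that $\omega$ is a polynomial of degree at most $2k$. Independence at $\langle u,v\rangle=0$ gives $\omega(0)=2$. Since $\langle u,v\rangle$ has a positive density on $(-1,1)$, equivalence of norms on univariate polynomials yields $\E\Delta\ge c$.

The variable $\Delta$ is a Gaussian polynomial of degree at most $4k$, and $\E\|h\|^2=1$. With probability at least $1/2$, we therefore have \eqref{eq:good}, $\Delta\ge c'$ and $\|h\|\le C$. Lemma~\ref{lem:local} applies to this compact set of pairs. Each $X_u$ is standard Gaussian, so taking expectations gives \eqref{eq:rigid}.
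\end{proof}

\begin{corollary}[Stable recovery from signs]\label{cor:sign}
If $F$ is minimal of degree $k$, $G\in\cP_k$ and $\|F\|=\|G\|=1$, then $\Prob(FG<0)\ge c\|F-G\|$. The constant depends only on $k$ when $F$ lies in the $k$th chaos. In particular, $F^\flat$ is always unique up to a positive factor.
\end{corollary}
\begin{proof}
Write $G=\beta F+\kappa R$, with $R$ as in \eqref{eq:rigid} and $\kappa=\sqrt{1-\beta^2}$. If $\beta\le0$, then $FG<0$ on the event in \eqref{eq:rigid} with $t=1$. If $0<\beta<1$, the same holds with $t=c_0\kappa/2$, and $\|F-G\|^2=2(1-\beta)\le2\kappa^2$.
\end{proof}

\section{Boundary crossings without a margin condition}\label{sec:cross}
A small value of $|F|$ need not mean that the label is easy to change. We therefore measure distance to the boundary in finitely many nonlinear coordinates with a regular joint density.

The ideas behind this change of variables are known. Kane \cite{kane12} constructs approximate decompositions into anti-concentrated polynomials, and Jones \cite{jones} gives a related regularity lemma. The algebraic step below adapts an argument of Bik, Draisma and Eggermont \cite{bde}, developed further in \cite{bdlz}. Negative moments of gradients near the Gaussian limit are obtained in \cite{hmp}. We give a full proof because we need coordinates that are as easy to approximate as $F$, simultaneously for all $V$.

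\subsection{Free coordinates}
\begin{definition}
Let $q_1,\ldots,q_m$ have a common degree $d\ge1$ and symbols $a=(a_1,\ldots,a_m)$. The list is \emph{free} if, for every $n$, the tuples $a\circ y$ with $y:\R^n\to\ell^2$ linear are Zariski dense among $m$-tuples of forms of degree $d$ on $\R^n$. A list of mixed degrees is free if its members of each given degree form a free list.
\end{definition}

For a free list of common degree, the tuples $a\circ y$ with $y$ injective into a suitable $\R^N$ contain a nonempty open set. Indeed, the Zariski closures obtained for increasing $N$ form a chain of irreducible varieties, which must stabilise. By continuity of the symbols it stabilises at the whole space. A dominant real polynomial map is a submersion at a generic point, which proves the claim.

\begin{lemma}[Controlled coordinates]\label{lem:free}
Every nonconstant Gaussian polynomial can be written as $F=P(q_1,\ldots,q_m)$, where $P$ is an ordinary polynomial, the list $q$ is free, and $s_{q_i}(V)\le Cs_F(V)$ for all $i$ and $V$. If $F$ itself is not free, then it is a polynomial in finitely many Gaussian polynomials of lower degree.
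\end{lemma}
\begin{proof}
Let $\mathcal A$ consist of the Gaussian polynomials $G$ with $\|\partial_vG\|\le C_G\|\partial_vF\|$ for all $v$. By hypercontractivity $\mathcal A$ is an algebra, and it is closed under directional derivatives. By \eqref{eq:trace}, its members satisfy $s_G(V)\le Cs_F(V)$.

Suppose that $q_1,\ldots,q_m\in\mathcal A$ have degree $d$ and are not free. For some $n$, take a nonzero polynomial $\Phi$ of least degree vanishing at every $a\circ y$. By the choice of degree, its differential is nonzero at some $a\circ y$, and we fix this $y$. Powers of linear forms span the forms of degree $d$. We can therefore choose a linear form $\lambda$ such that the numbers $c_i=D_i\Phi(a\circ y)[\lambda^d]$ are not all zero, where $D_i$ differentiates in the $i$th form.

For $x\in\ell^2$ set $y_x(u)=y(u)+\lambda(u)x$. Then
\[
 a_i\circ y_x=a_i\circ y+\sum_{j=1}^{d-1}b_{ij}(x)+a_i(x)\lambda^d .
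\]
Each coefficient of the form $b_{ij}(x)$ is a linear combination of derivatives of $a_i$ of order $d-j$. It is thus the degree-$j$ symbol of a member of $\mathcal A\cap\cP_j$. The part of the identity $\Phi(a\circ y_x)=0$ of degree $d$ in $x$ expresses $\sum_ic_ia_i$ as a combination of products of these coefficients, each product having total degree $d$.

Subtracting the corresponding products of Gaussian polynomials from $\sum_ic_iq_i$ leaves a member of $\mathcal A\cap\cP_{d-1}$. Hence $\sum_ic_iq_i$ is a polynomial in finitely many members of $\mathcal A\cap\cP_{d-1}$. The case $m=1$ proves the last assertion.

Now start from the list $(F)$. Whenever the members of some degree are not free, use the preceding step to replace one of them by finitely many members of $\mathcal A$ of lower degree, discarding constants. The algebra generated by the list still contains $F$. The numbers of members of each degree, read from the top, decrease lexicographically, so the process terminates.
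\end{proof}

\subsection{Weighted densities}
\begin{lemma}[Small gradients]\label{lem:small}
Let $q_1,\ldots,q_m$ be free of common degree $d$, and let $K>0$. There are a constant $C$ and a neighbourhood of $q$ in $\cP_d^m$ such that
\[
 \Prob\bigl(|\nabla(t\cdot\tilde q+G)|\le\varepsilon\bigr)\le C\varepsilon^K
\]
for all $\tilde q$ in the neighbourhood, all unit $t\in\R^m$, all $G\in\cP_{d-1}$ and all $\varepsilon>0$.
\end{lemma}
\begin{proof}
For $d=1$ the gradients $\nabla q_i$ are constant and linearly independent, which suffices. Let $d\ge2$ and $n>m$. To a tuple of symmetric $d$-linear forms $T_i$ on $\R^n$ associate
\[
 \Theta(t,z)=\sum_it_iT_i(z_1,\ldots,z_{d-1},\cdot)\in\R^n,\qquad t\ne0,\ z_j\ne0 .
\]
For fixed $(t,z)$ the linear map $T\mapsto\Theta(t,z)$ is onto, because a symmetric product of nonzero vectors is nonzero. By parametric transversality, zero is a regular value of $\Theta$ for almost every $T$. It is therefore a regular value for the polarisation of some $a\circ y$ with $y$ injective. This property is invariant under linear changes of coordinates, so we may take $y$ to be an isometry.

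The radial derivatives of $\Theta$ vanish at its zeros, so zero remains a regular value on the compact product of unit spheres. On that product, $\{|\Theta|\le\varepsilon\}$ has measure at most $C\varepsilon^n$, uniformly for the symbols of all $\tilde q$ near $q$. Since $\Theta$ is Lipschitz in $t$, the measure in $z$ for each fixed $t$ is at most $C\varepsilon^{n-m+1}$. Independent standard Gaussian vectors $D_j\in\R^n$ all have length at least $\varepsilon^{1/d}$, except with probability $C\varepsilon^{n/d}$. Consequently
\begin{equation}\label{eq:multi}
 \Prob(|\Theta(t,D)|\le\varepsilon)\le C\varepsilon^{(n-m+1)/d}.
\end{equation}

Fix the Gaussian coordinates orthogonal to the range of $y$. Write the others as $U=(U_1+\cdots+U_{d-1})/\sqrt{d-1}$ with independent standard Gaussian $U_j$. The gradient of $t\cdot\tilde q+G$ in $U$ is a polynomial map with leading part $d\,\Theta(t,U,\ldots,U)$. Let $\eta$ be the conditional probability that its length is at most $\varepsilon$.

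We decouple as in \cite{ctv}, taking two independent copies of each $U_j$. By $d-1$ applications of Cauchy--Schwarz, the length is at most $\varepsilon$ for all $2^{d-1}$ choices of copies with probability at least $\eta^{2^{d-1}}$. The alternating sum of these gradients is a fixed nonzero multiple of $\Theta(t,D)$, where $D_j$ is the normalised difference of the two copies of $U_j$. By \eqref{eq:multi}, $\eta\le C\varepsilon^{(n-m+1)/(d2^{d-1})}$. It remains to choose $n$ large.
\end{proof}

\begin{lemma}[Weighted densities]\label{lem:density}
Let $q$ be a free list and fix $N$. For $W\in\cP_N$, the signed measure $B\mapsto\E[W\one_{\{q\in B\}}]$ has a density $\rho_W$ with $\|\rho_W\|_{C^1}\le C\|W\|$. If $q$ is a single polynomial of degree $k$, the bound is uniform over a neighbourhood of $q$ in $\cP_k$.
\end{lemma}
\begin{proof}
Malliavin's integration by parts \cite[Propositions~2.1.4 and~2.1.5]{nualart} bounds $\|\rho_W\|_{C^2}$ by a constant times a Sobolev norm of $W$. The constant depends only on Sobolev norms of $q$ and on one negative moment of $\det(\langle\nabla q_i,\nabla q_j\rangle)$, whose order depends only on the length $m$ of the list. If only that moment is known to be finite, add a small independent Gaussian vector to $q$, which increases the determinant, and let its variance tend to zero. A $C^1$ bound survives this limit. All Sobolev norms on $\cP_N$ are equivalent to $\|\cdot\|$, so the statement for a single polynomial follows from Lemma~\ref{lem:small}.

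For a general list it suffices to prove that $\min_{|t|=1}|\nabla(t\cdot q)|$ has all negative moments. Let $k$ be the largest degree, split $t$ into blocks $t^{(d)}$ by degree, and put $\theta_d=3^{d-k-1}$. For small $\varepsilon$ there is a largest $d$ with $|t^{(d)}|\ge\varepsilon^{\theta_d}$. Every higher block has length at most $\varepsilon^{3\theta_d}$. Outside an event whose probability is $O(\varepsilon^K)$ for all $K$, we have $\sum_i|\nabla q_i|\le\varepsilon^{-\theta_1}$. There, $|\nabla(t\cdot q)|\le\varepsilon$ implies
\[
 \Bigl|\nabla\sum_{j\le d}t^{(j)}\cdot q^{(j)}\Bigr|\le(k+1)\varepsilon^{2\theta_d}\le(k+1)\varepsilon^{\theta_1}|t^{(d)}| .
\]
Lemma~\ref{lem:small} now gives $\Prob(|\nabla(t\cdot q)|\le\varepsilon)=O(\varepsilon^K)$ for every $K$, uniformly in unit $t$. A union bound over an $\varepsilon^2$-net, together with the same bound on $\sum_i|\nabla q_i|$, gives this estimate for the minimum over $t$.
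\end{proof}

\subsection{Entropy and weighted disagreement}
\begin{proposition}[Linear crossing bounds]\label{prop:cross}
Let $F$ be a Gaussian polynomial and fix $N$. For all $V$ and all $t\in\R$, the label $Y_t=\one_{\{F>t\}}$ satisfies
\begin{equation}\label{eq:cross}
 H(Y_t\mid X_V)\le Cs_F(V),\qquad \E[W\one_{\{Y_t\ne Y_t'\}}]\le Cs_F(V)\,\E W ,
\end{equation}
where $W\ge0$ is any Gaussian polynomial in $(X,X')$ of degree at most $N$. The constant depends only on $F$ and $N$.
\end{proposition}
\begin{proof}
We may assume that $s=s_F(V)>0$. Write $F=P(q)$ as in Lemma~\ref{lem:free} and let $Z=\{P=t\}\subset\R^m$. If $Z$ is empty, the label is constant. Otherwise put $\zeta=\dist(q,Z)/s$. We claim that every nonnegative Gaussian polynomial $W$ of bounded degree satisfies
\begin{equation}\label{eq:tube}
 \E[W(1+\zeta)^{-2}]\le Cs\,\E W .
\end{equation}
Replacing $W$ by $\E[W\mid X]$, we may assume that it depends only on $X$. Lemma~\ref{lem:density}, applied to $W(1+|q|^2)^m$, gives $\rho_W(y)\le C(1+|y|^2)^{-m}\E W$. By Wongkew's theorem \cite{wongkew}, the points of any unit ball within distance $\varepsilon$ of $Z$ have volume at most $C\varepsilon$, where $C$ depends only on $m$ and $\deg P$. Summing over a lattice covering by unit balls gives $\E[W\one_{\{\zeta\le x\}}]\le Cxs\,\E W$. Integration against $2(1+x)^{-3}\dd x$ proves \eqref{eq:tube}.

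If $Y_t\ne Y_t'$, the segment from $q$ to $q'$ meets $Z$. Then $\zeta\le\xi:=|q-q'|/s$, so
\[
 \one_{\{Y_t\ne Y_t'\}}\le2(1+\xi^2)(1+\zeta)^{-2}.
\]
The variable $\xi^2$ is a Gaussian polynomial, and its mean is bounded by Lemma~\ref{lem:free}. The second estimate in \eqref{eq:cross} follows from \eqref{eq:tube} and hypercontractivity.

For the first estimate let $\varrho(y)=\sgn(P(y)-t)\dist(y,Z)$, which is $1$-Lipschitz. Put $\hat q=\E[q\mid X_V]$ and $\hat\xi=|q-\hat q|/s$. The student with logit $\varrho(\hat q)/s$ has signed margin at least $\zeta-\hat\xi$. Its logarithmic loss is therefore at most
\[
 \log(1+e^{\hat\xi-\zeta})\le C(1+\hat\xi^2)^2(1+\zeta)^{-2},
\]
as one sees by separating the cases $\zeta\le2\hat\xi$ and $\zeta>2\hat\xi$. Apply \eqref{eq:tube} once more.
\end{proof}

\section{Uniform crossover and width exponents}\label{sec:laws}
\subsection{The law at all temperatures}
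\begin{theorem}[Uniform crossover]\label{thm:uniform}
Every teacher \eqref{eq:teacher} satisfies $I_\tau(V)\le C\psi_\tau(s(V))$ for all $V$ and $0<\tau\le\infty$. For each fixed $\tau<\infty$ it also satisfies $I_\tau(V)\ge c_\tau s(V)^2$. The matching bound
\[
 I_\tau(V)\ge c\,\psi_\tau(s(V))
\]
holds for all $V$ and $\tau$ under either of the following conditions.
\begin{itemize}
\item[(a)] $r=2$ and $F_1-F_2$ is minimal.
\item[(b)] All differences $F_i-F_j$, $i\ne j$, have irreducible symbols, and every class has positive probability at $\tau=\infty$.
\end{itemize}
If $r=2$ and $F_1-F_2$ is a unit vector of the $k$th chaos, then $c$ depends only on $k$.
\end{theorem}
\begin{proof}
We may assume that $s=s(V)>0$.

\emph{Upper bound.} Put $D_i=(F_i-F_1)-(F_i'-F_1')$, so that $\|D_i\|^2\le2s^2$. For finite $\tau$, convexity of the divergence and exchangeability of $X$ and $X'$ give
\begin{equation}\label{eq:jeffreys}
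 I_\tau(V)\le\E\KL(\pi\|\pi')=\frac\tau2\sum_i\E[(\pi_i-\pi_i')D_i].
\end{equation}
Since $|\pi_i-\pi_i'|\le C\tau\max_j|D_j|$, this is at most $C\tau^2s^2$.

Next, represent $Y$ as the maximiser of $F_i+\Gamma_i/\tau$, where the $\Gamma_i$ are independent standard Gumbel variables, independent of the inputs. Given $\Gamma$, the label is a function of the comparisons $Y_{jl}=\one_{\{F_j-F_l>(\Gamma_l-\Gamma_j)/\tau\}}$. Hence
\[
 |\pi_i-\pi_i'|\le\sum_{j<l}\Prob(Y_{jl}\ne Y_{jl}'\mid X,X').
\]
Apply \eqref{eq:cross} conditionally on $\Gamma$, with $W=s+D_i^2/s\ge|D_i|$. This bounds \eqref{eq:jeffreys} by $C\tau s^2$. Finally, for every $\tau\le\infty$,
\[
 I_\tau(V)\le I(Y,\Gamma;X\mid X_V)=H(Y\mid X_V,\Gamma)\le\sum_{j<l}H(Y_{jl}\mid X_V,\Gamma)\le Cs .
\]

\emph{Lower bound at fixed temperature.} Pinsker's inequality gives $I_\tau(V)\ge\frac18\E|\pi-\pi'|_1^2$, where $|\cdot|_1$ is the $\ell^1$ norm. For $F=F_i-F_j$ and finite $\tau$,
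\begin{equation}\label{eq:pair}
 |\pi-\pi'|_1\ge\bigl|(\pi_i-\pi_i')\sigma(-\tau F')-(\pi_j-\pi_j')\sigma(\tau F')\bigr|=(\pi_i+\pi_j)|\sigma(\tau F)-\sigma(\tau F')| .
\end{equation}
Choose the pair with the largest $s_F(V)$. By \eqref{eq:cw}, with probability at least $1/2$ we have $|F-F'|\ge cs$ and $\max_l|F_l|\le C$. This proves $I_\tau(V)\ge c_\tau s^2$.

\emph{Lower bound under (a).} Normalising $F=F_1-F_2$ changes only the constants, so let $\|F\|=1$. By \eqref{eq:resample}, $F'=\beta F+\kappa R$, where $R$ is a unit vector orthogonal to $F$ and
\[
 \beta=1-s_F(V)^2\in[0,1],\qquad \kappa=\sqrt{1-\beta^2}\ge s_F(V).
\]
Let $A_t$ be the event in \eqref{eq:rigid}, so that $\Prob(A_t)\ge c_0t$ by Theorem~\ref{thm:rigid}. On $A_t$ the terms of $F-F'=(1-\beta)F-\kappa R$ have the same sign, and hence $|F-F'|\ge c_0\kappa$.

If $\tau\kappa\le1$, take $t=\min\{1,1/\tau\}$. On $A_t$ we have $|\tau F|\le1$, so $|\sigma(\tau F)-\sigma(\tau F')|\ge c\tau\kappa$. Therefore $I_\tau(V)\ge c\tau^2\kappa^2\min\{1,1/\tau\}$.

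If $\tau\kappa>1$, take $t=c_0\kappa/2$. On $A_t$ the values $F$ and $F'$ have opposite signs and $|\tau F'|\ge c_0/2$. Thus $|\pi-\pi'|_1\ge c$, also when $\tau=\infty$, and $I_\tau(V)\ge c\kappa$. In both cases
\begin{equation}\label{eq:edge}
 I_\tau(V)\ge c\,\psi_\tau(s_F(V)),
\end{equation}
where $c$ depends only on $c_0$. This also proves the last assertion of the theorem.

\emph{Lower bound under (b).} By \eqref{eq:tail}, for large $n$ there is positive probability that each section $f_i$ is the strict maximum somewhere in $\R^n$. For large $n$ all the differences $f_i-f_j$ are also irreducible of full degree. On this event no three sections are collinear, because the middle one would never be a strict maximum. Hence $f_i-f_j$ and $f_i-f_l$ are coprime for distinct $i,j,l$.

Remove from $\R^n$ all triple ties and all nonregular zeros of the differences. What remains is a dense connected set $\Omega$. Join $i$ to $j$ if $f_i$ and $f_j$ both attain the maximum at some point of $\Omega$. The regions where the various classes attain the maximum are nonempty, are closed in $\Omega$ and cover $\Omega$. The resulting graph is therefore connected. Fix a connected graph that occurs with positive probability.

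For each of its edges $ij$, Lemma~\ref{lem:alg} shows that $f_i-f_j$ is rigid in $\{f_i>f_l\text{ for all }l\ne i,j\}$ with positive probability. Apply Proposition~\ref{prop:transfer} to the normalisation of $F_i-F_j$, with $G_l=F_i-F_l$. On the event in \eqref{eq:rigid} the largest logit is $F_i$ or $F_j$, so $\pi_i+\pi_j\ge1/r$. By \eqref{eq:pair}, the argument for (a) gives \eqref{eq:edge} for $F_i-F_j$. Connectedness and the triangle inequality bound $s$ by a constant times the largest $s_{F_i-F_j}(V)$ over the edges, which completes the proof.
\end{proof}

\begin{remark}
The constant in the upper bound must depend on the teacher, even within a chaos. For $F=X_1X_2+\varepsilon X_3X_4$ and $V=\R^2$ we have $s_F(V)=\varepsilon$. The label is uncertain on $\{|X_1X_2|\le\varepsilon\}$, so $H(Y\mid X_V)\ge c\,\varepsilon\log(1/\varepsilon)$. By the theorem, no such logarithm appears when the teacher is fixed and $V$ varies.
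\end{remark}

\subsection{Arbitrary threshold labels}
\begin{theorem}[The hard-label law]\label{thm:hard}
Let $F\in\cP_k$ take both signs and let $Y=\one_{\{F>0\}}$. Uniformly over all closed subspaces $V$,
\[
 H(Y\mid X_V)\asymp s_{F^\flat}(V)\asymp s_{\Pi_kY}(V).
\]
\end{theorem}
\begin{proof}
Replace $F$ by $F^\flat/\|F^\flat\|$, which does not change $Y$. The first comparison is then Theorem~\ref{thm:uniform}(a) at $\tau=\infty$. Put $G=\Pi_kY$ and omit $V$ from the notation. For every $Q\in\cP_k$ we have $\E[Q-Q'\mid X]\in\cP_k$, so by exchangeability
\[
 \E[(Y-Y')(Q-Q')]=\E[(G-G')(Q-Q')].
\]

Take $Q=F$ and assume $s_F>0$. The integrand on the left is nonnegative. It is at least $c_0\kappa$ on the event $A_t$ of the preceding proof with $t=c_0\kappa/2$. Hence the left side is at least $cs_F^2$, while the right side is at most $2s_Gs_F$. This gives $s_F\le Cs_G$.

Take $Q=G$ and assume $s_G>0$. The right side equals $2s_G^2$. By \eqref{eq:cross} with $W=s_G+(G-G')^2/s_G$, the left side is at most $Cs_Fs_G$. This gives $s_G\le Cs_F$.
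\end{proof}

\subsection{Width exponents}
For a positive trace-class operator $M$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, put $T_p(M)=(\sum_{j>p}\mu_j)^{1/2}$.

\begin{corollary}[Classification of width laws]\label{cor:width}
Let $M=\sum_{i<j}M_{F_i-F_j}$.
\begin{itemize}
\item[(i)] For every teacher, $\cE_{p,\tau}\asymp T_p(M)^2$ at each fixed $\tau<\infty$, and $\cE_{p,\infty}\le CT_p(M)$.
\item[(ii)] Under (a) or (b), $\cE_{p,\tau}\asymp\psi_\tau(T_p(M))$ uniformly in $p$ and $\tau$. A leading eigenspace of $M$ attains this order at all temperatures.
\item[(iii)] For every binary teacher $F\in\cP_k$ taking both signs, $\cE_{p,\infty}\asymp T_p(M_{F^\flat})\asymp T_p(M_{\Pi_kY})$. A leading eigenspace of either operator attains this order.
\item[(iv)] Let $a,b>0$. A teacher with $\cE_{p,1}\asymp p^{-a}$ and $\cE_{p,\infty}\asymp p^{-b}$ exists if and only if $b\ge a/2$. Under (a) or (b), necessarily $b=a/2$.
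\end{itemize}
\end{corollary}
\begin{proof}
By Ky Fan's principle, the minimum of $\tr(MP_{V^\perp})$ over $\dim V\le p$ is $T_p(M)^2$ and is attained on a leading eigenspace. Thus (i)--(iii) follow from \eqref{eq:trace} and the two theorems. They imply the necessary conditions in (iv).

For existence, let $\gamma_1\ge\gamma_2>1/2$ and define $Q_i=\sum_jj^{-\gamma_i}(X_{i,j}^2-1)$ on two disjoint sets of coordinates. For $F=Q_1(1+Q_2^2)$ we have $F^\flat=Q_1$. By reflection symmetry $M_F$ is diagonal. By \eqref{eq:product} and hypercontractivity, its entries are comparable to $j^{-2\gamma_1}$ and $j^{-2\gamma_2}$. Hence $a=2\gamma_2-1$ and $b=\gamma_1-1/2$, and these values cover all the stated pairs.
\end{proof}

\begin{example}\label{ex:additive}
Let $\varphi$ be a polynomial of degree $k\ge2$ with Gaussian mean zero. Let $F=\sum_j\lambda_j\varphi(X_j)-t$, where $|\lambda_j|\asymp j^{-\gamma}$ with $\gamma>1/2$ and arbitrary signs, and suppose that $F$ takes both signs. The symbol is a multiple of $\sum_j\lambda_jx_j^k$. Its restriction to three variables defines a smooth complex projective curve, so it is irreducible and $F$ is minimal. The operator $M_F$ differs from a positive multiple of $\operatorname{diag}(\lambda_j^2)$ by an operator of rank at most one. The width exponents are therefore $2\gamma-1$ and $\gamma-1/2$, for every such activation and bias.
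\end{example}

\section{Sharp asymptotics for arbitrary student classes}\label{sec:sharp}
\subsection{The boundary norm}
Throughout this section $F$ is free, has degree $k$ and unit norm, and takes both signs. By Lemma~\ref{lem:free}, freeness holds whenever $F$ is not a polynomial in finitely many Gaussian polynomials of lower degree. It also holds whenever the symbol is $\sum_j\lambda_jx_j^k$ with infinitely many $\lambda_j\ne0$. Indeed, the map $(l_j)\mapsto\sum_{j\le N}\lambda_jl_j^k$ on linear forms has a surjective differential once the $\lambda_jl_j^{k-1}$ span the forms of degree $k-1$. This covers Example~\ref{ex:additive} and all quadratic teachers of infinite rank, definite or not.

Almost every form in three variables is irreducible, so a free polynomial has an irreducible symbol. Hence $F$ is minimal by Proposition~\ref{prop:minimal}. With the densities of Lemma~\ref{lem:density} for $q=F$, define
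\[
 \rho_0=\rho_1(0),\qquad \|R\|_\partial^2=\frac{\rho_{R^2}(0)}{\rho_0}=\E[R^2\mid F=0].
\]
Letting $t\to0$ in Theorem~\ref{thm:rigid} shows that $\rho_0>0$ and gives the lower bound in
\begin{equation}\label{eq:norms}
 \|R\|_\partial\asymp\|R\|,\qquad R\in\cP_k,\quad \E\,FR=0 .
\end{equation}
The upper bound follows from Lemma~\ref{lem:density}.

A \emph{student class} is any set $\cC\subset\cP_k$ closed under multiplication by positive scalars. Examples are two-layer networks of given width with a polynomial activation of degree at most $k$, and polynomials whose Hermite tensors have bounded rank. Let $\mathcal R_\tau(G)$ be the expected divergence $\KL(\operatorname{Bern}(\sigma(\tau F))\|\operatorname{Bern}(\sigma(G)))$, and put
\[
 \delta(\cC)=\inf\{\|R\|_\partial:\ \E\,FR=0,\ F+R\in\cC\}.
\]
With $v_0=\pi^2/3$, the crossover function of \cite{shah} is
\[
 \Psi_\tau(\delta)=\frac{\tau\delta^2}{1+\sqrt{1+\tau^2\delta^2/v_0}},\qquad \Psi_\infty(\delta)=\sqrt{v_0}\,\delta .
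\]

\subsection{The exact crossover}
\begin{theorem}[Sharp regret of every student class]\label{thm:sharp}
There are $\varepsilon_0,C>0$, depending only on $F$, with the following property. For every student class $\cC$ and every $\tau\le\infty$ such that $\delta=\delta(\cC)$ satisfies $\delta+\tau^{-1}\le\varepsilon_0$,
\[
 \Bigl|\inf_{G\in\cC}\mathcal R_\tau(G)-\rho_0\Psi_\tau(\delta)\Bigr|\le C(\delta+\tau^{-1})\,\Psi_\tau(\delta).
\]
\end{theorem}
\begin{proof}
\emph{A relative expansion.} Let $R\in\cP_k$ be orthogonal to $F$ and of small norm, and let $\alpha,\tau\ge1$. We claim that
\begin{equation}\label{eq:expansion}
 \mathcal R_\tau(\alpha(F+R))=\bigl(1+O(\alpha^{-1}+\tau^{-1}+\|R\|)\bigr)\rho_0J(\alpha,\|R\|_\partial),
\end{equation}
where
\[
 J(\alpha,e)=\frac\alpha2\bigl[v_0(\alpha^{-1}-\tau^{-1})^2+e^2\bigr].
\]
It suffices to treat finite $\tau$, since the case $\tau=\infty$ follows by dominated convergence.

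For $0\le b\le1$ put $F_b=F+bR$, and let $\rho_{W,b}$ be the weighted density of $F_b$. Differentiating $\E[W\phi(F_b)]$ for a test function $\phi$ gives $\partial_b\rho_{W,b}=-\partial_x\rho_{WR,b}$. The uniform part of Lemma~\ref{lem:density} therefore yields
\begin{equation}\label{eq:lip}
 |\rho_{W,b}(x)-\rho_W(0)|\le C\|W\|(|x|+\|R\|),\qquad W\in\{1,R,R^2\}.
\end{equation}

For $0\le\theta\le1$ set $a=(1-\theta)\tau+\theta\alpha$ and $b=\theta\alpha/a$. Interpolation between the teacher and student logits gives $aF_b$, and the difference of the two logits is $(\alpha-\tau)F_b+(\alpha\tau/a)R$. Taylor's formula for $\log(1+e^x)$ then gives
\[
 \mathcal R_\tau(\alpha(F+R))=\int_0^1(1-\theta)\,\E\Bigl[\sigma'(aF_b)\Bigl((\alpha-\tau)F_b+\frac{\alpha\tau}{a}R\Bigr)^2\Bigr]\dd\theta ,
\]
where $\sigma'$ is the logistic density. Its moments of orders $0,1,2$ are $1,0,v_0$. Expand the square and apply \eqref{eq:lip} to each of the three terms. The expectation equals
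\[
 \frac{\rho_0}{a^3}\bigl[v_0(\alpha-\tau)^2+\alpha^2\tau^2\|R\|_\partial^2\bigr]+O(a^{-1}+\|R\|)\,\frac{(|\alpha-\tau|+\alpha\tau\|R\|)^2}{a^3}.
\]
By \eqref{eq:norms}, the second term is a relative error. Since $a\ge\min\{\alpha,\tau\}$ and $\int_0^1(1-\theta)a^{-3}\dd\theta=(2\alpha\tau^2)^{-1}$, we obtain \eqref{eq:expansion}.

\emph{Upper bound.} Direct minimisation gives $\inf_\alpha J(\alpha,e)=\Psi_\tau(e)$. The minimiser is $\alpha=(\tau^{-2}+e^2/v_0)^{-1/2}$, understood as a limit if this is infinite. Choose admissible $R$ with $\|R\|_\partial$ tending to $\delta$, and use this calibration in \eqref{eq:expansion}. This proves the upper bound, and it settles the case $\delta=0$.

\emph{Lower bound.} Let $\delta>0$. It suffices to consider $G\in\cC$ with $\mathcal R_\tau(G)\le2\rho_0\Psi_\tau(\delta)$, a bound which is at most $2\rho_0\sqrt{v_0}\,\delta$. Along any sequence with $\tau\to\infty$ and $\mathcal R_\tau(G)\to0$, Pinsker's inequality gives $\sigma(G)\to\one_{\{F>0\}}$ in probability. Thus $\|G\|\to\infty$ and $\Prob(FG<0)\to0$, and Corollary~\ref{cor:sign} gives $G/\|G\|\to F$.

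For sufficiently small $\varepsilon_0$, every $G$ under consideration is therefore of the form $\alpha(F+R)$, with $\alpha>0$ and with relative error at most $1/2$ in \eqref{eq:expansion}. Put $e=\|R\|_\partial\ge\delta$. Then
\[
 \Psi_\tau(e)\le J(\alpha,e)\le4\Psi_\tau(\delta).
\]
Since $\Psi_\tau(e)/e$ is nondecreasing, $e\le4\delta$. Moreover, either $\alpha^{-1}\le2\tau^{-1}$ or $v_0/(8\alpha)\le J(\alpha,e)\le4\sqrt{v_0}\,\delta$. The relative error in \eqref{eq:expansion} is thus $O(\delta+\tau^{-1})$. The inequality $J(\alpha,e)\ge\Psi_\tau(\delta)$ completes the proof.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:disc}
For polynomial teachers, exponent halving has an algebraic explanation. Soft labels respond to the whole logit. A hard label responds only to the minimal polynomial of its decision boundary, and it does so at first order. When these two polynomials coincide, the width law at every temperature follows from the eigenvalues of one gradient operator. When they differ, the two exponents are constrained only by the inequality in Corollary~\ref{cor:width}(iv). For free teachers, the leading constant for any student class reduces to a least-squares problem on the decision boundary.

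Our results concern population risk under logarithmic loss, Gaussian inputs and teachers of bounded degree. They do not address training or finite samples, and they do not cover the other canonical losses treated in \cite{shah}. The constants come from compactness and are not explicit. Their dependence on the degree would have to be understood before these methods could reach non-polynomial teachers.

\end{document}
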